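# On the Finite-Length Cost of Reliabilities in Multiple Hypothesis Testing with Rejection Option

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider hypothesis testing (HT) among $M$ arbitrarily varying sources (AVS) with an option of rejection. An achievable matrix of error exponents (reliabilities) bounds the errors after $N$ observations only up to a factor, which the method of types makes exponential in the alphabet size. We determine how far this factor can be reduced, in the worst case over sources and alphabets. If discrimination is required to be at least as reliable as rejection, the optimal factor is exactly $M-1$. For general matrices and large $M$ it is $e^{\Theta(M)}$, at every $N$. If the log-likelihood ratios are bounded by a fixed $B$, with $M/\sqrt N\to\infty$ and $\ln M=o(N)$, its logarithm is asymptotic to $B\sqrt{(N/2)\ln(M/\sqrt N)}$. The upper bounds hold for any number of states. The matching examples are discrete memoryless sources (DMS).

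## I. Introduction

A content identification system compares a query with many enrolled items and may decline all of them. The number of hypotheses and the alphabet can both be much larger than the query length. It is therefore important to know how many observations are needed before an error exponent describes the actual error.

The model we use is that of Grigoryan, Harutyunyan, Voloshynovskiy and Koval [1]. It continues the works of Haroutunian [2] and Tuncel [3] on multiple HT for DMS's, and of Fu and Shen [4] and Grigoryan and Harutyunyan [5] on AVS's. The direct part of [1] carries the factor $(N+1)^{|\mathcal X||\mathcal S|}$, where $\mathcal X$ is the alphabet and $\mathcal S$ the state set. That paper ends by observing that its optimal tests discriminate at least as reliably as they reject. We call reliabilities with this property *ordered*.

Later works give alphabet-free bounds for two convex hypotheses, and for multiple tests assembled from pairs; see Goldenshluger, Juditsky and Nemirovski [6]. The Bayes error also reduces to pairs, even for quantum states (Cheng and Liu [7]). Moulin [8] refines the asymptotics of [3] for a fixed collection of DMS's. Exponents that involve more than two hypotheses at once appear in the exclusion problem of Mishra, Nussbaum and Wilde [9] and in the decision problems of Park and Lee [10]. We know of no earlier determination of the factor, uniformly over sources, for the full matrix of errors.

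We obtain the following worst-case values of the logarithm of that factor.

| Reliabilities and sources | Value | Range |
|---|---|---|
| Ordered matrices, any sources | $\ln(M-1)$ | all $M\ge2$, all $N$ |
| Any matrices, log-ratios at most $B$ | $(1+o(1))B\sqrt{\frac N2\ln\frac M{\sqrt N}}$ | $B$ fixed, $M/\sqrt N\to\infty$, $\ln M=o(N)$ |
| Any matrices, any sources | $\Theta(M)$ | $M$ large, all $N$ |

Theorem 1 gives the second line and the transition to the third. Theorem 2 gives the first. Theorem 3 identifies the third, within $O(\ln M)$, with the logarithm of an extremal combinatorial number. Theorem 4 shows that order $M$ observations may be needed even for bounded reliabilities and $2M$ letters.

After division by $N$, the three orders are the rates found by Tsybakov [11] for model selection, convex aggregation and linear aggregation in regression. We borrow from that theory the sampling argument of Maurey [12]. Our sharp constant arises from the maximum of independent random walks, as does the constant in prediction with expert advice [13].

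## II. Models of source and HT

Let $\mathcal X$ and $\mathcal S$ be finite, let $M\ge2$, and let $\mathcal P(\mathcal X)$ be the set of probability distributions (PD) on $\mathcal X$. Logarithms are natural. Hypothesis $H_m$, $m=\overline{1,M}$, specifies PD's $G_{m,s}$, $s\in\mathcal S$. Under an unknown state vector $\mathbf s$, the output has law
$$G_m^N(\mathbf x|\mathbf s)=\prod_{n=1}^N G_{m,s_n}(x_n).$$
A DMS has a single state.

The decisions form the set $\mathcal D=\{1,\dots,M,R\}$, where $R$ is rejection. A test $\varphi$ partitions $\mathcal X^N$ into sets $\mathcal A^d$, $d\in\mathcal D$. It has $M^2$ error probabilities,
$$\alpha_{d,m}(\varphi)=\max_{\mathbf s}G_m^N(\mathcal A^d|\mathbf s),\qquad d\ne m.$$
For a matrix $\mathbf E=\{E_{d,m}\}_{d\ne m}$ of finite nonnegative numbers, put
$$\Gamma_N(\mathbf E)=\min_\varphi\max_{d\ne m}e^{NE_{d,m}}\alpha_{d,m}(\varphi).$$
This is the least factor for which one test satisfies all the bounds $\alpha_{d,m}\le\Gamma_Ne^{-NE_{d,m}}$.

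**Definition 1.** $\mathbf E$ is *achievable* if $\limsup_N N^{-1}\ln\Gamma_N(\mathbf E)\le0$. It is *ordered* if $E_{R,m}\le E_{l,m}$ for all $l\ne m$.

**Definition 2.** The sources are *$B$-bounded* if $G_{m,s}(x)\le e^BG_{l,s'}(x)$ for all $m,l,s,s',x$. The value $B=\infty$ means no restriction. Define
$$\Delta(M,N,B)=\sup\ln\Gamma_N(\mathbf E),$$
where the supremum is over all finite $\mathcal X,\mathcal S$, all $B$-bounded sources, and all matrices achievable for them.

Thus $\Delta/N$ is the worst loss of reliability at length $N$. Particular sources may lose less.

## III. Basic Properties

Let $\mathcal W_m$ be the convex hull of $\{G_{m,s}\}_s$, and put
$$D_m(Q)=\min_{W\in\mathcal W_m}D(Q\|W).$$
This function is convex and lower semicontinuous.

Let $\mathcal P_m$ be the convex hull of the laws $G_m^N(\cdot|\mathbf s)$. It contains $W^N$ for every $W\in\mathcal W_m$, as one sees by drawing the states independently. For $P_m\in\mathcal P_m$, each conditional law
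$$W_{m,n}=P_m(\cdot|x^{n-1})$$
belongs to $\mathcal W_m$. After a past of probability zero we choose it arbitrarily in $\mathcal W_m$.

For every convex $\mathcal C\subset\mathcal P(\mathcal X)$,
$$G_m^N(\text{type of }\mathbf x\in\mathcal C\,|\,\mathbf s)\le\exp\{-N\inf_{Q\in\mathcal C}D_m(Q)\}.\tag{1}$$
The argument is Csiszár's [14]. Suppose the event has probability $p>0$, and let $\mu$ be the law conditioned on it, with marginals $\mu_n$. Their average $\bar\mu$ is the expected type, so $\bar\mu\in\mathcal C$. Joint convexity of divergence gives
$$-\ln p=D(\mu\|G_m^N(\cdot|\mathbf s))\ge\sum_nD(\mu_n\|G_{m,s_n})\ge ND_m(\bar\mu).$$

The first lemma is the criterion of [3], [5] with one more decision. We prove it because its quantifiers differ from those of [1, (17)], which would allow positive reliabilities when two of three hypotheses coincide.

**Lemma 1.** $\mathbf E$ is achievable if and only if
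$$\forall Q\in\mathcal P(\mathcal X)\ \ \exists d\in\mathcal D\ \ \forall m\ne d:\quad D_m(Q)\ge E_{d,m}.\tag{2}$$

*Proof.* Under (2), assign to each type a decision that (2) provides. Applying (1) to single types gives $\Gamma_N\le(N+1)^{|\mathcal X|}$.

Conversely, fix $Q$ and types $Q_N\to Q$ supported within the support of $Q$. For the tests attaining $\Gamma_N$, some fixed $d$ receives at least a fraction $1/(M+1)$ of the type class of $Q_N$ for infinitely many $N$. For these $N$, all $m\ne d$ and all $W\in\mathcal W_m$,
$$\alpha_{d,m}\ge W^N(\mathcal A^d)\ge\frac{e^{-ND(Q_N\|W)}}{(M+1)(N+1)^{|\mathcal X|}}.$$
Achievability forces $D(Q\|W)\ge E_{d,m}$. ∎

For $P=(P_1,\dots,P_M)\in\prod_m\mathcal P_m$, define
$$F_P(\mathbf x)=\min_{d}\max_{m\ne d}e^{NE_{d,m}}P_m(\mathbf x),\qquad \Omega=\max_P\sum_{\mathbf x}F_P(\mathbf x).$$

**Lemma 2.** $M^{-2}\Omega\le\Gamma_N\le M(M+1)\Omega$. The lower bound also holds for randomized tests.

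*Proof.* For a randomized test $\psi$, let
$$L(\psi,P)=\sum_{\mathbf x}\sum_d\psi(d|\mathbf x)\sum_{m\ne d}e^{NE_{d,m}}P_m(\mathbf x).$$
This is a sum of $M^2$ weighted errors, and it is at least $\sum_{\mathbf x}F_P(\mathbf x)$. The lower bound follows.

For each $P$ we have $\min_\psi L\le M\Omega$. By the minimax theorem, a single $\psi$ has $L\le M\Omega$ for all $P$. Replace $\psi(\cdot|\mathbf x)$ by its most probable decision. This multiplies each error by at most $M+1$. ∎

Call $c\in[0,\infty]^M$ a *cover* of $\mathbf E$ if every $d\in\mathcal D$ has an $m\ne d$ with $c_m\le E_{d,m}$. We then say that $m$ covers $d$. A coordinatewise maximal cover is a *corner*. Write $I(c)=\{m:c_m<\infty\}$.

Rounding $c_m$ up to the nearest entry of column $m$, or to $\infty$ if there is none, preserves covering. Hence every cover lies below a corner, and each finite coordinate of a corner is an entry of the corresponding column.

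**Lemma 3.** There are at most $\binom{2M}{M-1}<4^M$ corners, and
$$F_P(\mathbf x)=\max_{c\text{ corner}}\ \min_{m\in I(c)}e^{Nc_m}P_m(\mathbf x).\tag{3}$$

*Proof.* The inequality $\ge$ in (3) follows from the definition of a cover. For the reverse, let $f(d)$ attain the inner maximum in $F_P(\mathbf x)$. Put $c_m=\min\{E_{d,m}:f(d)=m\}$, with $\min\emptyset=\infty$. This cover has $\min_{m\in I(c)}e^{Nc_m}P_m(\mathbf x)=F_P(\mathbf x)$. Raising it to a corner cannot decrease the minimum.

For a corner $c$, let $n_m$ count the decisions whose smallest covering index is $m$. Then $\sum_mn_m=M+1$, and there are $\binom{2M}{M-1}$ such vectors. We show that the vector determines $c$.

Suppose $c_1,\dots,c_{m-1}$ are known, and let $\mathcal U$ consist of the decisions $d\ne m$ that they leave uncovered. If $n_m=0$, maximality gives $c_m=\infty$. Otherwise exactly $n_m$ of the numbers $E_{d,m}$, $d\in\mathcal U$, are at least $c_m$. Maximality then makes $c_m$ the $n_m$-th largest of them. ∎

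The next lemma extends the geometric-mean bound used in [9] to AVS's. Its weights do not depend on the states.

**Lemma 4.** Let $\mathbf E$ be achievable and $c$ a corner. For every $P$ there is a PD $V$ on $\mathcal X^N$ with
$$\min_{m\in I(c)}e^{Nc_m}P_m(\mathbf x)\le V(\mathbf x)\quad\text{for all }\mathbf x.\tag{4}$$
If all $G_{m,s}$ are positive, one can take $V=V_t$ for a PD $t$ on $\{1,\dots,M\}$, where
$$V_t(\mathbf x)=\prod_{n=1}^N\frac{\prod_mW_{m,n}(x_n)^{t_m}}{Z_n(t)},\qquad Z_n(t)=\sum_y\prod_mW_{m,n}(y)^{t_m}.\tag{5}$$

*Proof.* Let $\mathcal X_c$ be the set of letters that, for each $m\in I(c)$, have positive probability in some state. The left side of (4) vanishes outside $\mathcal X_c^N$, so assume $\mathcal X_c\ne\emptyset$. For $m\in I(c)$, the function $D_m$ is finite on $\mathcal P(\mathcal X_c)$.

By (2) and the covering property, $\max_{m\in I(c)}[D_m(Q)-c_m]\ge0$ for every $Q$. Sion's minimax theorem gives a PD $t$ on $I(c)$ such that
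$$\sum_mt_m[D_m(Q)-c_m]\ge0\quad\text{for all }Q\in\mathcal P(\mathcal X_c).$$
Indices with $t_m=0$ are omitted from sums and products.

Given $W_m\in\mathcal W_m$, let $Z=\sum_{y\in\mathcal X_c}\prod_mW_m(y)^{t_m}$. If $Z>0$, the PD $Q=Z^{-1}\prod_mW_m^{t_m}$ on $\mathcal X_c$ satisfies $\sum_mt_mD(Q\|W_m)=-\ln Z$. Hence
$$e^{\sum_mt_mc_m}\le1/Z.$$
Bound the minimum in (4) by the geometric mean with weights $t$, factor each $P_m$ into conditional laws, and apply the last inequality at each time. The result is (5), with $y$ restricted to $\mathcal X_c$. Where $Z_n(t)=0$, the left side of (4) vanishes for every continuation, and any conditional PD may be used. ∎

## IV. Achievable Reliabilities at Finite Length

Put $r=B\sqrt N$ and
$$\Phi=\begin{cases}M,&r\ge M,\\ r\sqrt{\ln(eM/r)},&r<M.\end{cases}$$
Our main result compares $\Delta=\Delta(M,N,B)$ with $\Phi$.

**Theorem 1.** Let $M\ge2$, $N\ge1$ and $0<B\le\infty$.

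(a) $\Delta\le2\Phi+4\ln M$.

(b) If $M\le re^N$, then $\Delta\ge C_1\Phi-C_2\ln M$, where $C_1,C_2>0$ are absolute constants.

(c) Along any sequence with $M/r\to\infty$ and $\ln M=o(\min\{N,r^2\})$,
$$\Delta=(1+o(1))\,r\sqrt{\tfrac12\ln(M/r)}.$$

The lower bounds hold already for DMS's.

In particular, for fixed $B$ we have $\Delta=\Theta(\Phi)$ once $M$ and $N/\ln M$ are large enough.

*Proof.* **Direct part.** Lemmas 3 and 4 give $\Omega<4^M$. With Lemma 2, this proves (a) for $r\ge M$.

Let $r<M$. After deleting letters that never occur, all PD's are positive. By (3) and (4),
$$F_P(\mathbf x)\le\max_tV_t(\mathbf x).$$
We approximate $t$ separately for each $\mathbf x$, so that the laws $W_{m,n}$ stay fixed during the approximation.

Draw $k$ independent indices from $t$, and let $\tau$ be their empirical PD. For fixed $n$ and $y$, the numbers $\ln W_{m,n}(y)$ lie in an interval of length $B$. Hoeffding's lemma gives
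$$\mathbb E\prod_mW_{m,n}(y)^{\tau_m}\le e^{B^2/(8k)}\prod_mW_{m,n}(y)^{t_m}.$$
Summing over $y$ and using Jensen's inequality,
$$\mathbb E\ln Z_n(\tau)\le\ln Z_n(t)+B^2/(8k).$$
The logarithms of the numerators in (5) are linear in $t$. Therefore some value of $\tau$ satisfies $V_t(\mathbf x)\le e^{r^2/(8k)}V_\tau(\mathbf x)$. Each $V_\tau$ sums to one over $\mathbf x$, so counting the possible $\tau$ yields
$$\Omega\le e^{r^2/(8k)}\binom{M+k-1}{k}.\tag{6}$$

Set $\Lambda=\ln(eM/r)>1$, $\kappa=r/\sqrt{8\Lambda}$ and $k=\lceil\kappa\rceil$. Then $r^2/(8k)\le\kappa\Lambda$. Since $k-1<\kappa<M$,
$$\binom{M+k-1}{k}\le M\binom{M+k-2}{k-1}\le M\Big(\frac{2eM}\kappa\Big)^\kappa=M\big(e^\Lambda\sqrt{32\Lambda}\big)^\kappa.$$
Lemma 2 and (6) now give
$$\Delta\le r\sqrt{\Lambda/2}\,\Big(1+\frac{\ln(32\Lambda)}{4\Lambda}\Big)+4\ln M.\tag{7}$$
This completes (a).

Write $\ell=\ln(M/r)$. Under the assumptions of (c), we have $r\to\infty$, $\ell\to\infty$ and $\ell=o(r^2)$. Thus $\ln M=\ell+\ln r=o(r\sqrt\ell)$, and (7) gives the upper bound in (c).

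**Converse.** Identical sources with $\mathbf E=0$ have $\Omega=1$, so always $\Delta\ge-2\ln M$.

For the main example, let $U$ be uniform on $\mathcal X=\{-1,1\}^M$. For a finite $a$ with $0<a\le B/2$, define the $B$-bounded DMS's
$$G_m(x)=U(x)\,\frac{e^{ax(m)}}{\cosh a}.$$
Choose $k\ge2$ disjoint blocks $J_1,\dots,J_k$ of $b$ hypotheses each. Assign to each $l\in J_i$ the cyclically next block, denoted $J(l)$. Assign $J_1$ to any remaining $l$. Then $l\notin J(l)$, and every block is assigned. Put
$$E_+=\ln\cosh a-k\ln\cosh(a/k)>0.$$

For distinct $m_1,\dots,m_k$ and any $Q$, the variational formula for divergence gives
$$\frac1k\sum_iD(Q\|G_{m_i})=\ln\cosh a+D(Q\|U)-\mathbb E_Q\Big[\frac ak\sum_ix(m_i)\Big]\ge E_+.$$
So one cannot pick from every block a hypothesis at divergence below $E_+$. That is,
$$\text{for each }Q\text{, some block has }D(Q\|G_m)\ge E_+\text{ for all its members }m.\tag{8}$$

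For $l\ne m$ we have $D(G_l\|G_m)=a\tanh a>\ln\cosh a>E_+$. By continuity and Pinsker's inequality, there is $E_-\in(0,E_+]$ such that
$$D(Q\|G_l)<E_-\ \Longrightarrow\ D(Q\|G_m)\ge E_+\ \text{ for all }m\ne l.\tag{9}$$
Define
$$E_{l,m}=\begin{cases}E_+,&m\in J(l),\\E_-,&\text{otherwise},\end{cases}\qquad E_{R,m}=\begin{cases}E_++2a,&m=1,\\E_-,&m>1.\end{cases}\tag{10}$$

This matrix satisfies (2). If the premise of (9) holds for some $l$, choose $d=l$. Otherwise all divergences are at least $E_-$, and we choose an $l$ whose assigned block is the one in (8).

We next estimate $\Omega$. Put $T_m=\sum_nx_n(m)$ and $\rho=a\sqrt N$. Since $\ln\cosh u\le u^2/2$,
$$e^{NE_+}G_m^N(\mathbf x)\ge U^N(\mathbf x)\exp\{aT_m-\rho^2/(2k)\}.$$
The rejection row offers nothing smaller, because $e^{NE_{R,1}}G_1^N\ge e^{NE_+}G_m^N$ for all $m$. Hence
$$F_P(\mathbf x)\ge U^N(\mathbf x)\exp\Big\{a\min_i\max_{m\in J_i}T_m-\frac{\rho^2}{2k}\Big\}.$$

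Under $U^N$, the $T_m$ are independent sums of $N$ random signs. Let $p(z)=\Pr\{T_1\ge z\sqrt N\}$. With probability at least $(1-e^{-bp(z)})^k$, every block contains an $m$ with $T_m\ge z\sqrt N$. By Lemma 2,
$$\Delta\ge\rho z-\frac{\rho^2}{2k}+k\ln\big(1-e^{-bp(z)}\big)-2\ln M\tag{11}$$
whenever $k\ge2$, $kb\le M$ and $0<\rho\le r/2$. We make two choices of parameters.

*First choice.* As $\mathbb ET_1^4\le3N^2$, the Paley–Zygmund inequality and symmetry give $p(1/2)\ge3/32$. Take $z=1/2$, $b=32$, $k=\lfloor\min\{M/32,r\}\rfloor$ and $\rho=k/2$. For $k\ge2$, (11) gives $\Delta\ge k/14-2\ln M$. Together with the trivial bound for $k\le1$, this yields
$$\Delta\ge\min\{M,r\}/448-3\ln M.\tag{12}$$

*Second choice.* Let $r\ge4$ and $M\ge3r$. Take $\rho=r/2$, $k=\lceil r/2\rceil\le3r/4$ and $b=\lfloor M/k\rfloor\ge M/r$. Since $\ln(1-e^{-1})>-1/2$, (11) gives
$$\Delta\ge r(z/2-1)-2\ln M\qquad\text{whenever }p(z)\ge e^{-\ell}.\tag{13}$$
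We use Kolmogorov's lower exponential bound [15, Lemma 8.1]. For every $\eta>0$ there are $z_0,\gamma>0$, depending only on $\eta$, such that
$$p(z)\ge e^{-(1+\eta)z^2/2}\qquad\text{for }z_0\le z\le\gamma\sqrt N.\tag{14}$$

For (b), the case $r\ge M$ follows from (12). If $r<4$, then $\Phi=O(\ln M)$ and the trivial bound suffices. So let $4\le r<M$, and note that $\ell\le N$ by assumption. Take $\eta=1$ and $z=\min\{1,\gamma\}\sqrt\ell$. If $\ell$ exceeds a suitable absolute constant $\ell_0$, then $M\ge3r$ and $z\ge\max\{z_0,4\}$. Now (13) and (14) give $\Delta\ge rz/4-2\ln M$, as required. If $\ell\le\ell_0$, then $\Phi\le r\sqrt{1+\ell_0}$ and (12) applies.

For (c), fix $\eta>0$ and take $z=\sqrt{2\ell/(1+\eta)}$. Then $z\to\infty$ and $z=o(\sqrt N)$, so (13) and (14) give
$$\Delta\ge(1-o(1))\,r\sqrt{\frac{\ell}{2(1+\eta)}}.$$
Letting $\eta\to0$ finishes the proof. ∎

## V. Optimal decision schemes

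The large factors of Theorem 1 disappear if the detector may reject often enough. Let $E_m=\min_{d\ne m}E_{d,m}$ be the reliability of the total error under $H_m$. The scheme below combines pairwise tests, in the manner of [6].

**Theorem 2.** For every achievable $\mathbf E$ and every $N$, there is a test with
$$\alpha_{l,m}\le e^{-NE_{l,m}},\qquad\alpha_{R,m}\le(M-1)e^{-NE_m}$$
for all $l\ne m$ in $\{1,\dots,M\}$. The supremum of $\Gamma_N(\mathbf E)$ over all sources and all ordered achievable matrices is exactly $M-1$.

*Proof.* If $D_l(Q)<E_l$, the only decision allowed by (2) is $l$. So for $m\ne l$ the convex sets $\{D_l<E_l\}$ and $\{D_m<E_{l,m}\}$ are disjoint. By the Kakutani–Stone separation theorem, disjoint convex sets lie in complementary convex sets. Thus there is a convex $\mathcal C_{l,m}\subset\mathcal P(\mathcal X)$, with convex complement, such that $D_m\ge E_{l,m}$ on it and $D_l\ge E_l$ off it.

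Accept the smallest $l$ for which the observed type lies in $\bigcap_{m\ne l}\mathcal C_{l,m}$. Reject if there is no such $l$. Applying (1) to $\mathcal C_{l,m}$ bounds $\alpha_{l,m}$. Applying it to the $M-1$ complements of $\mathcal C_{m,l}$, $l\ne m$, bounds $\alpha_{R,m}$. For an ordered matrix $E_m=E_{R,m}$, so $\Gamma_N\le M-1$.

For the converse, let the letters be the two-element subsets of $\{1,\dots,M\}$. Let $G_m$ be uniform on the $M-1$ pairs containing $m$. Put
$$E_{R,m}=\ln(M-1),\qquad E_{l,m}=2\ln(M-1).$$
If $D(Q\|G_l)<\ln(M-1)$ for some $l$, then $Q$ charges at least two pairs containing $l$. All other divergences are then infinite, and $d=l$ satisfies (2). Otherwise $d=R$ does. Hence the matrix is achievable.

Suppose a test accepts some $l$ on a constant vector. The repeated pair contains an $m\ne l$, so $\alpha_{l,m}\ge(M-1)^{-N}$ and the factor is at least $(M-1)^N$. If the test rejects all constant vectors, then $\alpha_{R,m}\ge(M-1)^{1-N}$ and the factor is at least $M-1$. ∎

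If only $E_m$ and $E_{R,m}\ge E_m$ are prescribed, as in Theorem 1 of [1], we may merge the rejection region of this test into $\mathcal A^1$. This gives $\Gamma_N\le M$ for the matrix with $E_{l,m}=E_m$. Large factors therefore require unequal demands on different confusions.

## VI. Geometric interpretations

The covers of $\mathbf E$ form a staircase in $[0,\infty]^M$, the complement of $M+1$ orthants. Such staircases describe monomial ideals, and bounds on their numbers of corners are known from polytope theory [16]. By (3) and (4), each corner contributes at most one to $\Omega$. We now show that, after rescaling the axes, all corners can contribute almost that much at once.

Let $K_M$ be the largest number of corners of a matrix with $M$ hypotheses.

**Theorem 3.** For all $M\ge2$ and $N\ge1$,
$$M^{-2}K_M\le e^{\Delta(M,N,\infty)}\le M(M+1)K_M.$$
For $M\ge6$, we have $3^{\lfloor M/3\rfloor}\le K_M<4^M$.

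*Proof.* The upper bounds follow from Lemmas 2–4.

For the converse, take $\mathbf E$ with $K=K_M$ corners. Their number depends only on the order of the entries within each column, including ties. So we may assume that every entry is $(2K)^j$ for an integer $j\ge0$. Distinct corners are incomparable. Hence for corners $g\ne c$,
$$g_m\ge2Kc_m\quad\text{for some }m\in I(c).\tag{15}$$

Fix $\varepsilon>0$ and let $h$ be the binary entropy. Choose $\lambda\ge\max\{\varepsilon,\ln K\}$ so large that
$$h(\delta)+\delta\ln K\le\lambda\delta+\varepsilon\quad\text{for all }\delta\in[0,1].$$
The alphabet consists of the $K$ corners and one private letter for each hypothesis. Put $G_m(c)=e^{-\lambda c_m}$, and give the remaining mass to the private letter of $m$. We claim that the matrix $\{\lambda E_{d,m}-\varepsilon\}$ satisfies (2).

If $Q$ charges the private letter of $l$, choose $d=l$. Otherwise
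$$D(Q\|G_m)=\lambda v_m-H(Q),\qquad v_m=\sum_{c:\,Q(c)>0}Q(c)c_m.$$
Let $g$ be a most probable letter of $Q$, with mass $1-\delta\ge1/K$. Then $H(Q)\le\lambda\delta+\varepsilon$. If (2) fails at $Q$, every $d$ has an $m\ne d$ with $v_m<E_{d,m}+\delta$. Form a cover from these entries as in Lemma 3, and raise it to a corner $c$. Then
$$v_m<c_m+\delta\quad\text{for all }m\in I(c).\tag{16}$$
Each of the three possible cases contradicts (16).

1) If $c\ne g$, (15) gives an $m\in I(c)$ with $v_m\ge g_m/K\ge2c_m\ge c_m+\delta$.

2) If $c=g$ and $\delta=0$, then $v=c$.

3) If $c=g$ and $\delta>0$, another corner has mass at least $\delta/K$. Applying (15) to it gives an $m\in I(c)$ with $v_m\ge(1-\delta)c_m+2\delta c_m\ge c_m+\delta$.

So the new matrix is achievable. Each of the $K$ vectors $(c,\dots,c)$ has $F_P\ge e^{-N\varepsilon}$, because $c$ is a cover of $\mathbf E$. Lemma 2 gives $\Gamma_N\ge M^{-2}Ke^{-N\varepsilon}$. Let $\varepsilon\to0$.

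Finally, take $\lfloor M/3\rfloor$ blocks of size three, assigned as in Section IV, with $J(R)=J_1$. Put $E_{d,m}=2$ for $m\in J(d)$ and $E_{d,m}=1$ otherwise. Choose one index in each block, and set $c_m=2$ at these indices and $c_m=\infty$ elsewhere. Each of the $3^{\lfloor M/3\rfloor}$ choices is a corner. ∎

We do not determine the exact exponential growth rate of $K_M$.

## VII. Results for DMS

The examples of Theorems 1 and 3 use exponentially large alphabets, and the latter also uses very large reliabilities. When zero probabilities are allowed, neither feature is needed for an exponential factor.

**Theorem 4.** Let $M=8k$ with $k\ge2$. There are $M$ DMS's on $2M$ letters and an achievable matrix with entries in $[\ln2,\ln16]$ such that, for all $N$,
$$\Gamma_N(\mathbf E)\ge M^{-2}\exp\big(\min\{N,M/8\}\big).$$
In particular, for $4\ln M\le N\le M/8$, every test misses some reliability by at least $1/2$.

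*Proof.* Use public letters $1,\dots,M$ and private letters $1',\dots,M'$. Split $\{1,\dots,M\}$ into $k$ blocks of size eight, assigned as before, with $J(R)=J_1$. For $m\in J_i$, let $G_m$ give mass $1/2$ to $m'$ and spread the rest uniformly over the $M-7$ public letters outside $J_i\setminus\{m\}$. Put
$$E_{d,m}=\begin{cases}E_+:=\ln\big(2(M-7)/k\big),&m\in J(d),\\ \ln2,&\text{otherwise}.\end{cases}$$

We check (2). If $Q$ charges $l'$, choose $d=l$. Otherwise all divergences are at least $\ln2$. If $Q$ charges two letters of a block, the divergence is infinite for every hypothesis in that block, and we choose a decision assigned to it. In the remaining case $Q$ charges at most $k$ letters. Then $D(Q\|G_m)\ge-\ln G_m(\operatorname{supp}Q)\ge E_+$ for all $m$.

Call a vector of public letters *consistent* if it uses at most one distinct letter from each block. For such a vector, each block contains an $m$ with $G_m^N(\mathbf x)=(2(M-7))^{-N}$. Hence $F_P(\mathbf x)\ge k^{-N}$.

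Let $n=\min\{N,k\}$. There are $8^nk(k-1)\cdots(k-n+1)$ ways to take the first $n$ letters from different blocks. Each later letter has at least $k$ consistent choices. Therefore
$$\Omega\ge8^n\prod_{j=0}^{n-1}\Big(1-\frac jk\Big)\ge8^n\,\frac{n!}{n^n}\ge(8/e)^n\ge e^n.$$
Lemma 2 completes the proof. ∎

**Remark 1.** The matrix (10) fails to be ordered only through the entry $E_{R,1}$. Lower that entry to $E_-$, and keep the sources and all other entries. By Theorem 2, the factor falls to at most $M-1$. Thus the ordering of discrimination and rejection noticed in [1] has a finite-length consequence: it limits the loss of reliability to $(\ln M)/N$, while *violating it at a single entry can produce the full loss of Theorem 1*.
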